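# SHARP LIMITS ON THE SPEED OF ASYNCHRONOUS AND NON-STATIONARY MULTISPLITTING METHODS FOR STIELTJES MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for the error of multisplitting methods are proved for irreducible Stieltjes matrices. They hold for every order of the updates and all delays, even when these are chosen adaptively. For disjoint blocks and fixed symmetric weak regular local iterations, asynchrony can at most square the convergence factor per update. For disjoint blocks and local SSOR sweeps with $0<\omega\le1$, whose number may change at every update, the worst-case rate of convergence per update is at most $2\lambda/(1-16\lambda)$. Here $\lambda$, assumed smaller than $1/16$, is an eigenvalue determined by the allowed average numbers of sweeps. If the blocks can be coloured with two colours, an alternating scheme with constant numbers of sweeps has rate at least $2\lambda$. In that setting the optimal sequences of non-stationary parameters are therefore determined, up to a factor in the rate which tends to one with slow convergence. A bound for overlapping blocks is also given, and the optimal rate is computed asymptotically for Laplace's equation on strips.

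**Key words.** non-stationary multisplitting methods, asynchronous algorithms, two-stage methods, Stieltjes matrices, rate of convergence, lower bounds.

## 1. Introduction

In this paper we study how much can be gained from asynchrony, and from varying the number of local iterations, in the parallel solution of a linear system

$$Ax=b.\tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$, $n\ge2$, is an irreducible Stieltjes matrix, and $\xi$ is the solution of (1.1).

In the multisplitting methods of O'Leary and White [17], each of $r$ processors has an iteration operator $P_j$ and a nonnegative diagonal weighting matrix $E_j$, with $\sum_jE_j=I$. Bru, Elsner and Neumann [4] allowed a processor to apply its operator several times between two exchanges of data.

**Algorithm 1.** (Non-stationary multisplitting).

> Given the initial vector $x^{(0)}$
> For $l=0,1,\dots$
> $\qquad x^{(l+1)}=\sum_{j=1}^rE_jP_j^{\,q(l,j)}x^{(l)}.$

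Fuster, Migallón and Penadés [13] proved the convergence of this algorithm and of its asynchronous versions for H–matrices and AOR operators; for the two-stage form see [5], [10]. In the experiments of [13] the asynchronous versions were consistently the faster ones, and the authors left open how the sequences $q(l,j)$ should best be chosen. To say how large the advantage of asynchrony can be, or that a choice of $q(l,j)$ is optimal, one has to bound the error from below for all executions at once.

Most of the existing theory bounds the error from above. This is the case for the weighted maximum norm and monotonicity arguments in [3], [8], [11], for the comparison theorems on inner iterations in [15], [16], and for the rates of randomized, greedy and asynchronous relaxation in [6], [12]. The closest lower bound we know is the theorem of Varga [21] that no ordering of the Gauss–Seidel method for a Stieltjes matrix has a convergence factor below the square of the Jacobi factor. It concerns one permutation of the unknowns, repeated periodically. Lower bounds for arbitrary sequences of single-site updates are proved in [1], [9], [19], for particular graphs and up to constant factors.

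We treat block updates with inexact local solves, and we count both the updates, that is, the exchanges of data, and the local sweeps. The results are as follows.

- For disjoint blocks and fixed symmetric weak regular local iterations, an execution with at most $l$ updates per processor has worst-case error at least $\theta^{2l}$. The number $\theta$ is explicit, and it is at least the synchronous convergence factor. If the blocks can be coloured with two colours, the factor $\theta^2$ is attained (Theorem 4.1).
- For disjoint blocks and SSOR sweeps with $0<\omega\le1$, suppose only that processor $j$ makes at most $l$ updates containing at most $lq_j$ sweeps in all. Then the worst-case error is at least $\exp(-2\lambda l/(1-16\lambda))$, where $\lambda=\lambda(q_1,\dots,q_r)$ is defined in (4.8) and is assumed smaller than $1/16$. With two colours, the constant choice $q(l,j)=q_j$ in an alternating order has convergence factor at most $e^{-2\lambda}$ (Theorem 4.4).
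- For overlapping blocks and the same sweeps, the rate is at most $2\lambda_0/(1-8\lambda_0)$, where $\lambda_0<1/8$ is the smallest eigenvalue of the associated additive Schwarz operator (Corollary 4.5).

The lower bounds extend to the AOR algorithms of [13] with $0\le\mu\le\omega\le1$, but we do not claim that they are sharp for those algorithms. Overrelaxation is not covered.

The proofs bound the logarithm of the error by the same iteration applied to a singular, inconsistent system, whose growth is then controlled by an energy identity. The convexity argument behind the first step goes back to Kingman [14] and to Donsker and Varadhan [7]. The identity is the classical one for successive corrections; see [22], [23].

Section 2 contains notation and auxiliary results, and Section 3 describes the methods. The bounds are proved in Section 4. In the last section they are applied to the choice of the parameters.

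## 2. Preliminaries

The symbols $\ge$ and $>$ between vectors or matrices are understood entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The spectral radius is denoted by $\rho$. For $u>0$ we put $\|y\|_u=\max_i|y_i|/u_i$. A Stieltjes matrix is a symmetric positive definite matrix whose off-diagonal entries are nonpositive. A splitting $F-G$ is weak regular if $F^{-1}\ge O$ and $F^{-1}G\ge O$.

**Lemma 2.1.**

(a) A Stieltjes matrix has a nonnegative inverse, which is positive if the matrix is irreducible. Every weak regular splitting $F-G$ of a Stieltjes matrix satisfies $\rho(F^{-1}G)<1$.

(b) If $Z\ge O$, then $\rho(Z)$ is an eigenvalue with a nonnegative eigenvector, and it is a nondecreasing function of the entries of $Z$. If $Zu\le\kappa u$ with $u>0$, then $\rho(Z)\le\kappa$.

(c) If $\tilde A$ is symmetric with nonpositive off-diagonal entries, and $\tilde Au=0$ for some $u>0$, then $\tilde A\succeq O$.

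*Proof.* For (a) and (b) see [2], [22]. Part (c) follows from
$$x^T\tilde Ax=\sum_{i<m}|\tilde a_{im}|\,u_iu_m\,(x_i/u_i-x_m/u_m)^2.\qquad\square$$

For fixed $u>0$, define the vector $\Phi(y)$ by $\Phi(y)_i=u_i\exp(-y_i/u_i)$.

**Lemma 2.2.**

(a) Let $a_k\ge0$ and $c_k$ be real numbers, and let $m_k$ be indices with $\sum_ka_ku_{m_k}=u_i$. Then
$$\sum_ka_ke^{-c_k}\Phi(y)_{m_k}\ \ge\ u_i\exp\Big(-\frac1{u_i}\sum_ka_k(y_{m_k}+c_ku_{m_k})\Big).$$

(b) If $g\ge0$ and $g\ne0$, then $\|\Phi(y)\|_u\ge\exp(-g^Ty/g^Tu)$.

*Proof.* Part (a) is Jensen's inequality with the weights $a_ku_{m_k}/u_i$. For (b), note that $g^Ty/g^Tu$ is a weighted mean of the numbers $y_i/u_i$. $\square$

**Lemma 2.3.** Let $\tilde A\succeq O$ be symmetric and let $g\in\mathbb R^n$. Put $y^{(0)}=0$ and
$$y^{(k)}=y^{(k-1)}+Q_k^Td_k,\qquad M_kd_k=Q_k\big(g-\tilde Ay^{(k-1)}\big),\qquad k=1,\dots,m,$$
where the $Q_k$ are rectangular matrices and the $M_k$ are symmetric. Assume that $W_k=2M_k-Q_k\tilde AQ_k^T\succeq O$ and that $Q_kg=W_kw_k$. Then
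$$g^Ty^{(m)}\le2\sum_{k=1}^mw_k^TW_kw_k .$$

*Proof.* Step $k$ increases the function $2g^Ty-y^T\tilde Ay$ by $d_k^TW_kd_k$. Hence $\sum_kd_k^TW_kd_k\le2g^Ty^{(m)}$. By the Cauchy–Schwarz inequality,
$$g^Ty^{(m)}=\sum_kw_k^TW_kd_k\le\Big(\sum_kw_k^TW_kw_k\Big)^{1/2}\big(2g^Ty^{(m)}\big)^{1/2}.\qquad\square$$

## 3. Non-stationary methods

Processor $j$ works on a nonempty index set $S_j$, called its block, and the blocks cover $\{1,\dots,n\}$. Let $R_j$ be the restriction to $S_j$ and $A_j=R_jAR_j^T$. We assume that

$$A_j=F_j-G_j\ \text{ is a weak regular splitting and }F_j\text{ is symmetric},\tag{3.1}$$

and we put $T_j=F_j^{-1}G_j$. Examples are exact solves, the Jacobi splitting, and SSOR with $0<\omega\le1$. One local *sweep* is the operator

$$P_jx=x+R_j^TF_j^{-1}R_j(b-Ax).$$

It multiplies the error by $\Gamma_j=I-R_j^TF_j^{-1}R_jA$. By (3.1) and the signs of $A$ we have $\Gamma_j\ge O$ and $A\Gamma_j=\Gamma_j^TA$. Moreover,

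$$\Gamma_j^q=I-R_j^TC_j(q)R_jA,\qquad C_j(q)=\sum_{m=0}^{q-1}T_j^mF_j^{-1}=(I-T_j^q)A_j^{-1}.$$

The matrix $C_j(q)$ is nonnegative. It is also symmetric positive definite, because $T_j$ is self-adjoint in the inner product of $A_j$ and $\rho(T_j)<1$. We shall need the matrices

$$W_j(q)=2C_j(q)^{-1}-A_j,\qquad\text{so that}\qquad W_j(q)^{-1}=(I+T_j^q)^{-1}(I-T_j^q)A_j^{-1}.\tag{3.2}$$

Our bounds concern the following scheme, in which the *updates* are numbered in order of completion.

**Algorithm 2.** (General asynchronous execution).

> Store $x_i^{(0)}$ as a value of the unknown $i$, for $i=1,\dots,n$
> For $k=1,2,\dots$
> $\qquad$ choose a processor $j_k$ and a number of sweeps $\nu_k\ge1$
> $\qquad$ form $y$, each $y_i$ being a convex combination of the stored values of the unknown $i$
> $\qquad$ compute $P_{j_k}^{\nu_k}y$ and store its components with indices in $S_{j_k}$.

An *approximation* is any vector formed from the stored values in the same way as $y$. No restriction is placed on the choices; they may even depend on the current error. When each $E_j$ vanishes outside $S_j$, Algorithm 2 includes Algorithm 1 and its asynchronous versions with arbitrary delays. The operators in [13] act on all rows, which corresponds to $S_j=\{1,\dots,n\}$. Disjoint blocks give the two-stage form.

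The first lemma removes the delays and the weights. It is a standard monotonicity argument; compare [3], [8], [20].

**Lemma 3.1.** Let $u>0$, $Au\ge0$ and $x^{(0)}-\xi\ge u$. Given integers $\hat\nu_k\ge\nu_k$, put $z^{(0)}=u$ and $z^{(k)}=\Gamma_{j_k}^{\hat\nu_k}z^{(k-1)}$. Then every approximation $x$ formed after $k$ updates satisfies $x-\xi\ge z^{(k)}$.

*Proof.* If $Az\ge0$, then $\Gamma_jz\le z$ and $A\Gamma_jz=\Gamma_j^TAz\ge0$. Hence $Az^{(k)}\ge0$, and the vectors $z^{(k)}$ decrease. By induction, the vector read in update $k$ has error at least $z^{(k-1)}$. The vector computed from it has error at least $\Gamma_{j_k}^{\nu_k}z^{(k-1)}\ge z^{(k)}$. The older values satisfy the same bound, since $z^{(k-1)}\ge z^{(k)}$, and so do all convex combinations. $\square$

Suppose now that $r\ge2$ and that the blocks are disjoint, and fix positive integers $q_1,\dots,q_r$. Define

$$A_D=\operatorname{diag}(A_j),\quad B=A_D-A,\quad M=\operatorname{diag}\big(C_j(q_j)^{-1}\big),\quad N=M-A_D,$$

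$$X=M^{-1}N=\operatorname{diag}(T_j^{q_j}),\qquad Y=M^{-1}B.$$

The matrices $M$, $N$, $B$ are symmetric, and $M^{-1}$, $B$, $X$, $Y$ are nonnegative. Algorithm 1 with $q(l,j)=q_j$ has the iteration matrix

$$H=X+Y=I-M^{-1}A .$$

By Lemma 2.1, $\rho(H)<1$. Also $\rho(H)>0$, since $H$ is nonzero and similar to a symmetric matrix. Therefore $\rho(\beta^2X+\beta Y)$ is continuous and strictly increasing for $\beta\ge1$, and it is at least $\beta\rho(H)$. It follows that there is exactly one $\theta\in(0,1)$ with

$$\rho(\theta^{-2}X+\theta^{-1}Y)=1,\qquad\text{and}\qquad\theta\ge\rho(H).\tag{3.3}$$

**Lemma 3.2.** Let $\alpha,\beta>1$ and $\rho(\alpha X+\beta Y)=1$. Then $M-\alpha N-\beta B\succeq O$, and there is a vector $u>0$ with
$$(\alpha X+\beta Y)u=u,\qquad Mu\ge0,\qquad Nu\ge0,\qquad Au\ge0.$$

*Proof.* Let $Z=\alpha X+\beta Y$. The eigenvalues of $M^{-1}(M-\alpha N-\beta B)=I-Z$ are real and nonnegative, which gives the first assertion.

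Take $v\ge0$, $v\ne0$, with $Z^Tv=v$, and put $u=M^{-1}v\ge0$. Since $Z^T=(\alpha N+\beta B)M^{-1}$, we have $Mu=\alpha Nu+\beta Bu$, that is, $Zu=u$. Furthermore $Nu=X^Tv\ge0$, and so
$$Au=(\alpha-1)Nu+(\beta-1)Bu\ge0.$$
Finally $u>0$, because $u\ne0$ and $A^{-1}>O$. $\square$

We say that the blocks are *two-colourable* if they can be coloured red and black so that $B$ couples only blocks of different colours. In the *alternating scheme* all red blocks are updated, and then all black blocks, always with the latest values and with $q_j$ sweeps in block $j$.

## 4. Rates of convergence

We first consider fixed numbers of sweeps, for which the bound is exact.

**Theorem 4.1.** Let the blocks be disjoint, $r\ge2$, and assume (3.1). Let $\theta$ be given by (3.3). There is a vector $u>0$ with the following property. If $x^{(0)}-\xi\ge u$, and processor $j$ has made at most $l$ updates, each with at most $q_j$ sweeps, for $j=1,\dots,r$, then every approximation $x$ satisfies

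$$\|x-\xi\|_u\ \ge\ \theta^{2l}\ \ge\ \rho(H)^{2l}.$$

If the blocks are two-colourable, the iteration matrix of the alternating scheme has spectral radius $\theta^2$.

*Proof.* Put $\beta=\theta^{-1}$, $\alpha=\beta^2$ and $\eta=\ln\beta$, and take $u$ from Lemma 3.2. Define
$$\tilde A=M-\alpha N-\beta B\succeq O,\qquad g=\eta(2\alpha N+\beta B)u=\eta(M+\alpha N)u.$$
Then $g\ge0$ and $g\ne0$. Let $z^{(k)}$ be the vectors of Lemma 3.1 with $\hat\nu_k=q_{j_k}$. Let $y^{(0)}=0$, and obtain $y^{(k)}$ from $y^{(k-1)}$ by replacing its components in $S_{j_k}$ with those of

$$(\alpha X+\beta Y)y^{(k-1)}+M^{-1}g=y^{(k-1)}+M^{-1}\big(g-\tilde Ay^{(k-1)}\big).\tag{4.1}$$

We claim that $z^{(k)}\ge\Phi(y^{(k)})$. There is equality for $k=0$. The rows of $\Gamma_j^{q_j}$ with indices in $S_j$ are those of
$$X+Y=e^{-2\eta}\alpha X+e^{-\eta}\beta Y,$$
and its other rows are those of $I$. Since $(\alpha X+\beta Y)u=u$, we may apply Lemma 2.2(a) to each row in $S_j$, with $c_k=2\eta$ for the entries of $\alpha X$ and $c_k=\eta$ for those of $\beta Y$. By (4.1) this gives
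$$\Gamma_{j_k}^{q_{j_k}}\Phi(y^{(k-1)})\ge\Phi(y^{(k)}),$$
and the claim follows by induction.

Now apply Lemma 2.3 with $Q_k=R_{j_k}$ and with $M_k$ the corresponding diagonal block of $M$. The diagonal blocks of $B$ vanish, so $W_k$ is a diagonal block of $M+\alpha N=M(I+\alpha X)$. This matrix is positive semidefinite, because $\rho(\alpha X)\le1$. We can take $w_k=\eta R_{j_k}u$. Each block occurs at most $l$ times, and so the last vector $y$ of the sequence satisfies
$$g^Ty\le2\eta^2l\,u^T(M+\alpha N)u=2\eta l\,g^Tu.$$
Lemmas 3.1 and 2.2(b) give $\|x-\xi\|_u\ge e^{-2\eta l}=\theta^{2l}$.

In the two-colourable case, start the alternating scheme from the error which equals $\theta^{-1}u$ on the red blocks and $u$ on the black ones. The red updates produce $\theta u$ on the red blocks. The black updates then produce $\theta^2u$ on the black blocks. Thus the nonnegative iteration matrix has a positive eigenvector with eigenvalue $\theta^2$. $\square$

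With exact local solves, $X=O$ and $\theta=\rho(H)$, so the exponent $2$ cannot be reduced.

The vector $u$ in this proof depends on the numbers $q_j$, and the argument does not apply when they vary. We then modify the individual relaxations, in a way that is the same for every number of sweeps.

From now on the local sweep is SSOR with $0<\omega\le1$, in any fixed ordering of $S_j$. Omitting the index $j$ on the right, write $A_j=D-L-L^T$, with $D$ diagonal and $L\ge O$ strictly lower triangular, and put
$$K=\omega^{-1}D-L,\qquad U=K-A_j\ge O,\qquad\Delta=K+K^T-A_j=(2\omega^{-1}-1)D.$$
Since $K=\Delta-U^T$, the SSOR splitting is

$$F_j=K\Delta^{-1}K^T,\qquad G_j=U^T\Delta^{-1}U.\tag{4.2}$$

It satisfies (3.1), and $G_j\succeq O$. Hence the eigenvalues of $T_j$ lie in $[0,1)$, and

$$C_j(q)^{-1}\preceq W_j(q)\preceq2C_j(q)^{-1}.\tag{4.3}$$

Fix $u>0$ with $g=Au\ge0$, and put
$$V=\operatorname{diag}(g_i/u_i),\qquad\tilde A=A-V.$$
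Then $\tilde Au=0$, so $\tilde A\succeq O$ by Lemma 2.1(c). Irreducibility gives $V_{ii}<a_{ii}$.

Let $V_j=R_jVR_j^T$. For $0\le s\le1$, replace $A_j$, $K$, $\Delta$ by
$$A_j-sV_j,\qquad K-sV_j,\qquad\Delta-sV_j,$$
and keep $U$. The relations between these four matrices are preserved, and the diagonals of $K-sV_j$ and $\Delta-sV_j$ are positive. So (4.2) defines a splitting of $A_j-sV_j\succeq O$ with $F_j$ positive definite and $G_j\succeq O$, and the eigenvalues of its iteration matrix lie in $[0,1]$.

We define the corresponding $C_j(q)$ by its finite sum, and $W_j(q)$ by the first formula in (3.2). Both are positive definite. A tilde denotes the matrices obtained for $s=1$.

The next lemma compares the modified sweeps with the original ones, with a constant that does not depend on $q$.

**Lemma 4.2.** If $C_j(q)R_jg\le\kappa R_ju$ with $\kappa<1/8$, then $\tilde W_j(q)\succeq(1-8\kappa)W_j(q)$.

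*Proof.* We omit the index $j$, regard all matrices as functions of $s$, and write $C=C(q)$. Let $\kappa(s)=\rho(CV)$. This is the least number with $V\preceq\kappa(s)C^{-1}$. The hypothesis and Lemma 2.1(b) give $\kappa(0)\le\kappa$. We shall prove that

$$\frac d{ds}f^TCf\le4\kappa(s)\,f^TCf\qquad\text{for every vector }f.\tag{4.4}$$

Let $x_0=0$ and $Fx_m=Gx_{m-1}+f$, and put $d_m=x_m-x_{m-1}=T^{m-1}F^{-1}f$. Then $x_q=Cf$. Since $F'=G'-V$, differentiation gives
$$Fx_m'=Gx_{m-1}'+Vx_m-G'd_m.$$
The matrices $T^mF^{-1}$ are symmetric, and therefore

$$\frac d{ds}f^TCf=\sum_{m=1}^qd_{q+1-m}^TVx_m-\sum_{m=1}^qd_{q+1-m}^TG'd_m.\tag{4.5}$$

Put $\|x\|^2=x^TC^{-1}x$, so that $\|x_q\|^2=f^TCf$. Use a basis of eigenvectors of $T$ which is orthonormal for $F$, and write $\psi_m(t)=1+t+\dots+t^{m-1}$. In this basis $x_m$ and $d_m$ are obtained from $F^{-1}f$ by the multipliers $\psi_m(t)$ and $t^{m-1}$, where $t\in[0,1]$ is the eigenvalue. The norm is diagonal, with weights $1/\psi_q(t)$. For $m\le q$ we have $mt^{m-1}\le\psi_m(t)\le\psi_q(t)$, and also $\sum_{m=1}^qt^{2m-1}\le\psi_q(t)$. Hence

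$$\|x_m\|\le\|x_q\|,\qquad m\|d_m\|\le\|x_q\|,\qquad\sum_{m=1}^qd_m^TGd_m\le\|x_q\|^2.\tag{4.6}$$

The first sum in (4.5) equals the sum of $d_a^TVd_b$ over all $a,b\ge1$ with $a+b\le q+1$. Let $e=\lceil q/2\rceil$. This range contains the square $a,b\le e$, and it contains no pair with both indices larger than $e$. The sum is therefore
$$x_e^TVx_e+2\sum_{a=e+1}^qd_a^TVx_{q+1-a}\ \le\ \kappa(s)\Big(1+2\sum_{a=e+1}^q\frac1a\Big)\|x_q\|^2\ \le\ (1+2\ln2)\,\kappa(s)\|x_q\|^2 .$$

For the second sum, note that $\Delta_{ii}\ge K_{ii}>0$, since $\omega\le1$. Thus
$$C_{ii}\ge(F^{-1})_{ii}\ge\Delta_{ii}/K_{ii}^2\ge1/\Delta_{ii}.$$
Also $V_{ii}C_{ii}\le\kappa(s)$, because this is a diagonal entry of $V^{1/2}CV^{1/2}$. So $V\le\kappa(s)\Delta$, and
$$O\preceq G'=U^T\Delta^{-1}V\Delta^{-1}U\preceq\kappa(s)G.$$
By the Cauchy–Schwarz inequality and (4.6), the second sum in (4.5) has modulus at most $\kappa(s)\|x_q\|^2$. As $2+2\ln2<4$, this proves (4.4).

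Let $\gamma(s)=\exp\big(4\int_0^s\kappa(\sigma)\,d\sigma\big)$. By (4.4), the matrix $C$ at $s$ is at most $\gamma(s)$ times the matrix $C$ at $0$, in the order $\preceq$. Hence $\kappa(s)\le\kappa\gamma(s)$ and $\gamma'\le4\kappa\gamma^2$, which gives $\gamma(1)\le1/(1-4\kappa)$. Restoring the index $j$ and using (4.3), we obtain
$$\tilde W_j(q)\succeq2(1-4\kappa)C_j(q)^{-1}-A_j=W_j(q)-8\kappa\,C_j(q)^{-1}\succeq(1-8\kappa)W_j(q).\qquad\square$$

We can now prove the general bound. The blocks may overlap.

**Theorem 4.3.** Let the local sweeps be SSOR with $0<\omega\le1$, and let $l_j,q_j$ be positive integers. Let $u>0$ and $g=Au\ge0$, and assume that
$$C_j(q_j)R_jg\le\kappa R_ju,\qquad j=1,\dots,r,$$
with $\kappa<1/8$. If $x^{(0)}-\xi\ge u$, and each processor $j$ has made at most $l_j$ updates containing at most $l_jq_j$ sweeps in all, then every approximation $x$ satisfies

$$\|x-\xi\|_u\ \ge\ \exp\left(-\frac2{1-8\kappa}\cdot\frac{\sum_jl_j\,(R_jg)^TW_j(q_j)^{-1}R_jg}{g^Tu}\right).\tag{4.7}$$

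*Proof.* Let $z^{(k)}$ be the vectors of Lemma 3.1 with $\hat\nu_k=\nu_k$. They are produced by a sequence of relaxations of single rows. With $p_i=a_{ii}/\omega$, a relaxation of row $i$ is
$$z_i\leftarrow\frac1{p_i}\Big((p_i-a_{ii})z_i+\sum_{m\ne i}|a_{im}|z_m\Big).$$
Put $\tilde p_i=p_i-V_{ii}>0$. Starting from $y=0$, perform the same sequence of relaxations on the system $\tilde Ay=g$, in the form
$$y_i\leftarrow y_i+\frac{(g-\tilde Ay)_i}{\tilde p_i}=\frac1{\tilde p_i}\Big((p_i-a_{ii})y_i+\sum_{m\ne i}|a_{im}|y_m+g_i\Big).$$

We have
$$(p_i-a_{ii})u_i+\sum_{m\ne i}|a_{im}|u_m=\tilde p_iu_i,\qquad u_i\ln(p_i/\tilde p_i)\le g_i/\tilde p_i.$$
Thus Lemma 2.2(a), with all $c_k$ equal to $\ln(p_i/\tilde p_i)$, shows that each relaxation preserves the inequality $z\ge\Phi(y)$.

A forward and a backward pass of the relaxations of $y$ over $S_j$ form one sweep of the modified splitting with $s=1$. So update $k$ changes $y$ by
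$$R_{j_k}^T\tilde C_{j_k}(\nu_k)R_{j_k}(g-\tilde Ay).$$
By Lemma 2.3, the final vector $y$ satisfies
$$g^Ty\le2\sum_k(R_{j_k}g)^T\tilde W_{j_k}(\nu_k)^{-1}R_{j_k}g .$$

Next, $\tilde W_j(q)^{-1}=\varphi_q(\tilde T_j)\tilde F_j^{-1}$, where $\varphi_q(t)=\psi_q(t)/(1+t^q)$. For $0<t<1$,
$$\varphi_q(t)=\frac{\tanh\big(\tfrac q2\ln(1/t)\big)}{1-t}.$$
Put $\varphi_0=0$. For each $t\in[0,1]$ the sequence $\varphi_q(t)$, $q=0,1,\dots$, is then nondecreasing and concave; the cases $t=0$ and $t=1$ follow by continuity. Complete the list of the numbers $\nu_k$ of processor $j$ with zeros until it has $l_j$ entries. Its mean is at most $q_j$, and therefore
$$\sum_{k:\,j_k=j}\tilde W_j(\nu_k)^{-1}\ \preceq\ l_j\,\tilde W_j(q_j)^{-1}\ \preceq\ \frac{l_j}{1-8\kappa}\,W_j(q_j)^{-1}.$$
The last step is Lemma 4.2. Lemmas 3.1 and 2.2(b) now give (4.7). $\square$

For disjoint blocks, let $W=\operatorname{diag}(W_j(q_j))=M+N$, and define

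$$\lambda=\lambda_{\min}(W^{-1}A),\qquad\lambda_0=\lambda_{\min}(M^{-1}A)=1-\rho(H).\tag{4.8}$$

By (4.3), $\lambda\le\lambda_0\le2\lambda$.

**Theorem 4.4.** Let the blocks be disjoint, $r\ge2$, let the local sweeps be SSOR with $0<\omega\le1$, and assume that $\lambda<1/16$.

(a) There is a vector $u>0$ with the following property. If $x^{(0)}-\xi\ge u$, and each processor $j$ has made at most $l$ updates containing at most $lq_j$ sweeps in all, then every approximation $x$ satisfies
$$\|x-\xi\|_u\ \ge\ \exp\Big(-\frac{2\lambda\,l}{1-16\lambda}\Big)\ \ge\ \rho(H)^{2l/(1-16\lambda)}.$$

(b) If the blocks are two-colourable, the alternating scheme with the constant parameters $q_j$ has convergence factor $\theta^2\le e^{-2\lambda}$.

*Proof.* Put $\alpha=(1+\lambda)/(1-\lambda)$ and $\beta=1/(1-\lambda)$. Then
$$A-\lambda W=(1-\lambda)(M-\alpha N-\beta B),$$
and this matrix is positive semidefinite and singular. So the largest eigenvalue of the nonnegative matrix $\alpha X+\beta Y$ is $1$, and by Lemma 2.1(b) it is the spectral radius.

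Take $u$ from Lemma 3.2. Then $g=Au=\lambda Wu\ge0$. Since $Xu\le u$,
$$M^{-1}g=\lambda(I+X)u\le2\lambda u,\qquad g^TW^{-1}g=\lambda\,g^Tu.$$
Theorem 4.3 with $\kappa=2\lambda$ and $l_j=l$ gives the first inequality in (a). The second follows from $\lambda\le\lambda_0\le-\ln\rho(H)$.

For (b), note that $e^{2\lambda}\le\alpha$ and $e^\lambda\le\beta$. Hence $\rho(e^{2\lambda}X+e^\lambda Y)\le1$, and (3.3) gives $\theta\le e^{-\lambda}$. The assertion follows from Theorem 4.1. $\square$

For overlapping blocks, put $\mathcal C=\sum_jR_j^TC_j(q_j)R_j$ and $\lambda_0=\lambda_{\min}(\mathcal CA)$. This agrees with (4.8) when the blocks are disjoint.

**Corollary 4.5.** Let the blocks be arbitrary, let the local sweeps be SSOR with $0<\omega\le1$, and assume that $\lambda_0<1/8$. Then the statement of Theorem 4.4(a) holds with the bound
$$\|x-\xi\|_u\ge\exp\Big(-\frac{2\lambda_0\,l}{1-8\lambda_0}\Big).$$

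*Proof.* The matrix $I-A\mathcal C/r$ is the mean of the matrices $(\Gamma_j^{q_j})^T$, so it is nonnegative. Its largest eigenvalue is $1-\lambda_0/r$. Let $g\ge0$ be a corresponding eigenvector, and put $u=A^{-1}g>0$. Then $\mathcal Cg=\lambda_0u$, and hence $C_j(q_j)R_jg\le\lambda_0R_ju$. By (4.3), $W_j(q_j)^{-1}\preceq C_j(q_j)$. Now apply Theorem 4.3 with $\kappa=\lambda_0$. $\square$

**Remarks:**

1. Scaling $u$ shows that the bounds hold, up to a constant factor, for every initial error whose components are all positive or all negative. If the choices in Algorithm 2 are fixed in advance, they are lower bounds for the induced norm of the error operator.

2. Corollary 4.5 is accurate to within a factor of about two in the rate. Choose the processors independently and uniformly at random, and use $q_j$ sweeps and the latest values. After $rl$ updates the initial error $u$ has become a nonnegative vector with expectation $(1-\lambda_0/r)^{rl}u\le e^{-\lambda_0l}u$.

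3. The lower bounds in Theorems 4.3 and 4.4 and Corollary 4.5 remain true if the SSOR sweeps are replaced by the AOR steps of [13] with $0\le\mu\le\omega\le1$. Here $S_j$ must contain all rows that processor $j$ actually relaxes, and SSOR is taken in the natural order. Indeed, under the hypotheses of [13], an AOR step replaces $y_i$ by
$$(1-\omega)y_i+\frac{\omega}{a_{ii}}\Big(b_i+\sum_{m\ne i}|a_{im}|\bar y_m\Big),$$
where $\bar y_m=y_m$ for $m>i$, and $\bar y_m$ is a convex combination of the old and the new value for $m<i$. A single relaxation with $\omega\le1$ preserves $Az\ge0$ and decreases $z$. So, by induction on $i$, an error which is at least $z$ is mapped to an error which is at least the result of a forward SOR pass applied to $z$. That result is at least $\Gamma_jz$, and Lemma 3.1 continues to hold.

4. The symmetry of $A$ is needed. If $A=I-c\Pi$, where $\Pi$ is a cyclic shift of order $r$ and $0<c<1$, the Jacobi factor is $c$, while relaxing the unknowns along the cycle gives $c^r$. Likewise, for overlapping blocks $\lambda_0$ cannot be replaced by the synchronous rate. If all processors apply the same sweep to all rows, then $r$ successive updates do the work of $r$ synchronous iterations.

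## 5. Choice of the non-stationary parameters

In this section the blocks are disjoint and $r\ge2$. For SSOR sweeps and two-colourable blocks, Theorem 4.4 reduces the search for the best sequences $q(l,j)$ and the best order of the updates, up to the factor $1/(1-16\lambda)$ in the rate, to the choice of the $r$ numbers $q_j$. We first give a simple rule which does not need two colours.

Assume that an update with $q$ sweeps occupies processor $j$ for the time $\tau+q\sigma_j$, where $\tau>0$ is the cost of an exchange of data. Assume also that a synchronous iteration takes as long as its slowest update. Put $\sigma=\max_j\sigma_j$.

**Corollary 5.1.** Let the local sweeps be SSOR with $0<\omega\le1$. Choose $q_j=\lceil\tau/\sigma_j\rceil$, and assume that $\lambda<1/16$ for these values. Then the worst-case asymptotic rate of convergence per unit time of any execution of Algorithm 2 is at most
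$$\frac{4+2\sigma/\tau}{1-16\lambda}$$
times that of Algorithm 1 with $q(l,j)=q_j$.

*Proof.* By the time $l\tau$, processor $j$ has completed at most $l$ updates and at most $l\tau/\sigma_j\le lq_j$ sweeps. By Theorem 4.4(a) the rate per unit time is at most $2\lambda/((1-16\lambda)\tau)$. A synchronous iteration takes at most the time $2\tau+\sigma$, and $-\ln\rho(H)\ge\lambda$. $\square$

We now compute the optimal rate for Laplace's equation on the unit square with Dirichlet boundary conditions. Let $A$ be the five-point matrix, with diagonal entries $4$, on a grid of $rp\times rp$ interior points, and let $h=1/(rp+1)$. Each block is a strip of $p$ consecutive grid lines, so the blocks are two-colourable. The local sweep is symmetric Gauss–Seidel in the natural ordering, and all $q_j$ equal $q$.

**Theorem 5.2.** As $r$, $p$ and $q$ tend to infinity, in any way,
$$2\lambda=(1+o(1))\,\frac{2\pi^2h^2\,pq}{p+q},\qquad\lambda_0=(1+o(1))\,\frac{2\pi^2h^2\,pq}{p+2q}.$$

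*Proof.* We have $M=A_D+N$ and $W=A_D+2N$. Also $a:=\lambda_{\min}(A)=(1+o(1))2\pi^2h^2$. So it is enough to prove, for $c=1,2$, that

$$\max_{v\ne0}\frac{v^T(A_D+cN)v}{v^TAv}=\frac{1+o(1)}a\Big(\frac2p+\frac cq\Big).\tag{5.1}$$

Let $G=\operatorname{diag}(G_j)$. By (4.2), $G_j=LL^T/4\preceq I$. If $Gw=\nu A_Dw$ with $\nu>0$, then
$$Nw=\frac{A_Dw}{(1+1/\nu)^q-1},$$
and $Nw=0$ if $\nu=0$. The inequality $1/(e^x-1)\ge1/x-1/2$ gives
$$\frac\nu q-\min\Big(\frac\nu q,\frac12\Big)\ \le\ \frac1{(1+1/\nu)^q-1}\ \le\ \frac\nu q .$$
Expanding in these eigenvectors, we obtain for every decomposition $v=v_1+v_2$

$$\frac{v^TGv}q-\frac{2v_1^TGv_1}q-v_2^TA_Dv_2\ \le\ v^TNv\ \le\ \frac{v^TGv}q.\tag{5.2}$$

For the upper bound in (5.1), observe that $v^TBv$ is at most the sum of $v_i^2$ over the first and last lines of all the strips. Compare each of these values with each of the $p$ values across its strip, and average. For every $\varepsilon>0$ this gives
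$$v^TBv\le(1+\varepsilon)\frac2p\,v^Tv+2(1+\varepsilon^{-1})\,p\,v^TAv.$$
Take $\varepsilon=1/r$, and use $A_D=A+B$, (5.2) and $v^Tv\le v^TAv/a$. The term of order $rp$ is negligible, because $1/(ap)$ is of order $r^2p$.

For the lower bound, let $v$ be the grid function $\sin\pi x\,\sin\pi y$. Then $v^Tv$ is of order $h^{-2}$, and
$$v^TAv=a\,v^Tv,\qquad v^TBv=(1+o(1))\frac2p\,v^Tv,\qquad v^TGv=(1+o(1))\,v^Tv.$$
Put $m=\min(\sqrt p,\sqrt q)$ and $\chi=\min(1,\delta/m)$, where $\delta$ is the distance, in grid lines, to the nearest line outside the strip. Let $v_2=\chi v$ and $v_1=v-v_2$. The points with $\chi<1$ form a fraction $O(m/p)$ of the grid. Neighbouring values of $\chi$ differ by at most $1/m$, and those of $v$ by $O(h)$. Therefore
$$\frac{2v_1^TGv_1}q+v_2^TA_Dv_2=O\Big(\frac m{pq}+\frac1{mp}+h^2\Big)v^Tv=o\Big(\frac1p\Big)v^Tv.$$
Together with (5.2), this proves (5.1). $\square$

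Here $\lambda\to0$. By Theorem 4.4, the first expression in Theorem 5.2 is thus asymptotically the best rate per update among all executions with at most $l$ updates and $lq$ sweeps per processor. It is attained with constant parameters. For $q\gg p$ it reduces to the rate $2\pi^2h^2p$ of the $p$-line Gauss–Seidel method; see Parter [18].

For equal numbers of updates and sweeps, the largest possible gain of an asynchronous or non-stationary execution over the synchronous method is asymptotically
$$\frac{2\lambda}{\lambda_0}\sim1+\frac q{p+q}.$$
It tends to one when the number of sweeps is small compared with the width of the strips. In that range, a substantial advantage of asynchronous execution has to come from making more updates or sweeps in the same time.

Finally, suppose that every processor has the same budget $l(\tau+q\sigma)$ of working time. The leading term of the optimal total reduction $2\lambda l$ is then proportional to $q/((p+q)(\tau+q\sigma))$, which is largest for
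$$q=\sqrt{p\,\tau/\sigma}.$$
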